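\documentclass{article}

\usepackage{amssymb, amsmath, amsthm}
\usepackage{hyperref}

\theoremstyle{remark}
\newtheorem*{example}{Example (TDC)}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{assumptions*}{Assumptions}

\newcommand{\FDR}{\mathrm{FDR}}

\title{Competition-Based FDR Control:\\ a short proof that the +1 is needed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Rajchert and Keich showed that lowering the +1 of Selective SeqStep+ can break
its FDR control even when the level is fixed in advance. We give a short proof
of their theorem, in full, based on an exact formula for the FDR.
\end{abstract}

\section{Introduction}

A multiple testing procedure examines $n$ null hypotheses $H_1,\dots,H_n$ and
rejects some of them. If it makes $R$ rejections, or discoveries, and $I$ of
those are true nulls, then its false discovery rate \cite{bh} is
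\[
\FDR = E\left(\frac{I}{R\vee1}\right),
\]
where $x\vee y=\max\{x,y\}$. The procedure controls the FDR at level
$\alpha\in(0,1)$ if this expectation is at most $\alpha$.

Barber and Cand\`es \cite{bar} proposed Selective SeqStep+ (SSS+) for ordered
hypotheses with p-values $p_1,\dots,p_n$. Fix $c\in(0,1)$, and call $H_j$ a
\emph{target win} if $p_j\le c$ and a \emph{decoy win} otherwise. Write $T_k$
and $D_k$ for the numbers of target and decoy wins among $H_1,\dots,H_k$, with
$T_0=D_0=0$. Given a constant $t$, the procedure $SSS_t+$ rejects the target
wins up to position
\begin{align}
K_t = \max\Big\{1\le k\le n : \frac{D_k+t}{T_k\vee1}\le\frac{1-c}{c}\alpha\Big\},
\label{K}
\end{align}
with $K_t=0$ if no $k$ qualifies. SSS+ is the case $t=1$, and Barber and
Cand\`es proved that it controls the FDR when the true null p-values are valid,
i.i.d., and independent of the other p-values. Taking $c=1/2$ gives the
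selection rule of both their knockoff+ filter and the corrected form of
target-decoy competition (TDC) in mass spectrometry \cite{elias,he}.

A smaller $t$ can only add discoveries, so one would like to know how much of
the +1 can be spared. He et al.~\cite{he} showed that no $t<1$ is valid at all
levels. Rajchert and Keich \cite{rk} took up the harder case where $\alpha$ and
$c$ are given. Their main result \cite[Theorem 2]{rk} is that if $c\le1/2$ and
$\frac{1-c}{c}\alpha=a/b<1$ in lowest terms, then for each integer $u\ge a$ the
choice $t=1-u/b$ has $\FDR>\alpha$ on a specific periodic construction, for
some $n$.

Their proof, the only one we know of, takes five lemmas. Following \cite{he},
it splits the false discovery proportion into two factors. The mean of one is
found by an exchangeability argument, and the other is bounded by a case
analysis modulo $a+b$. The longest part makes the resulting inequality strict.
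It builds an event from four conditions, and bounds the probability of this
event uniformly in $n$ through a lemma on Bernoulli sums that stay above a line.

Our proof has two parts. First, by turning a single decoy win into a target win,
we write the FDR exactly as $\frac{c}{1-c}$ times the mean of one ratio. Second,
we check that on the construction of \cite{rk} the limit of this ratio is at
least $a/b$, with strict inequality when the true nulls up to the threshold are
all decoy wins. The only outside results we use are the strong law of large
numbers and bounded convergence.

The first part is a leave-one-out argument. The method is standard for the
Benjamini--Hochberg procedure \cite{fz}, and Barber, Cand\`es and Samworth
\cite{bcs} used it to bound the FDR of the knockoff filter from above. We keep
it as an equality so that it gives a lower bound too. Soloff \cite{soloff}
similarly flips one sign, thereby shifting the rest of a walk, to control the
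boundary FDR. Random walk descriptions of the knockoff threshold appear in
\cite{lf,zhang}. In the second part, the construction, its drift, and the idea of
constraining the threshold through the residue of the next position are all due
to Rajchert and Keich.

\section{An Exact Formula for the FDR}

Consider an infinite sequence of hypotheses, fix a real $t\le1$, and let
$\FDR_n$ be the FDR of $SSS_t+$ applied to the first $n$ of them. Replacing
$(D_k,T_k)$ by $(D_k-1,T_k+1)$ in \eqref{K} leads to the random set
\begin{align}
G=\Big\{k\ge0 : \frac{D_k-1+t}{T_k+1}\le\frac{1-c}{c}\alpha\Big\},
\label{G}
\end{align}
which always contains $0$. Let $J_n=\max\{k\in G:k\le n\}$ and $J=\sup G$.

\begin{theorem}
\label{theorem1}
Suppose that every false null is a target win, and that the true nulls are
target wins independently, each with probability $c$. Then for every $n$,
\[
\FDR_n=\frac{c}{1-c}\,E\left(\frac{D_{J_n}}{T_{J_n}+1}\right).
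\]
\end{theorem}

\begin{corollary}
\label{cor1}
If in addition $J<\infty$ almost surely, then
\[
\lim_{n\to\infty}\FDR_n=\frac{c}{1-c}\,E\left(\frac{D_J}{T_J+1}\right).
\]
\end{corollary}

\begin{proof}[Proof of Corollary]
We have $J_n=J$ once $n\ge J$, and
$0\le D_k/(T_k+1)\le\frac{1-c}{c}\alpha+1-t$ for all $k\in G$, so bounded
convergence applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem1}]
Write $K=K_t$ and fix a true null $H_j$ with $j\le n$. For an outcome $\omega$
of the first $n$ competitions in which $H_j$ is a decoy win, let $\omega'$ be
the same outcome with $H_j$ changed to a target win. The map
$\omega\mapsto\omega'$ is a bijection onto the outcomes in which $H_j$ is a
target win, and $P(\omega')=\frac{c}{1-c}P(\omega)$.

For $j\le k\le n$ we have $D_k(\omega')=D_k(\omega)-1$ and
$T_k(\omega')\vee1=T_k(\omega)+1$. Hence such a $k$ satisfies the inequality in
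\eqref{K} for $\omega'$ exactly when it satisfies the one in \eqref{G} for
$\omega$. Therefore $K(\omega')\ge j$ if and only if $J_n(\omega)\ge j$, and in
that case $K(\omega')=J_n(\omega)$. It follows that
\[
E\left(\frac{1_{\{p_j\le c,\ j\le K\}}}{T_K\vee1}\right)
=\frac{c}{1-c}\,E\left(\frac{1_{\{p_j>c,\ j\le J_n\}}}{T_{J_n}+1}\right).
\]
Sum over the true nulls $H_j$ with $j\le n$. The numerators on the left add up
to the number of false discoveries. Those on the right add up to $D_{J_n}$,
because every decoy win is a true null.
\end{proof}

\section{When the FDR Exceeds $\alpha$}

We now work under the two assumptions of \cite{rk}.

\begin{assumptions*}\
\begin{enumerate}
\item The parameters $\alpha\in(0,1)$ and $c\in(0,1/2]$ satisfy
$\frac{1-c}{c}\alpha=a/b$ for coprime integers $0<a<b$.
\item The p-values of the true nulls are i.i.d.\ with $P(p_j\le c)=c$, and are
independent of those of the false nulls.
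\end{enumerate}
\end{assumptions*}

\subsection{The Construction of Rajchert and Keich}

Place the true nulls at the positions in
\begin{align}
L=\big\{k\ge1 : bk\equiv j \pmod{a+b}\text{ for some }j\in\{0,1,\dots,2a\}\big\},
\label{L}
\end{align}
and give every false null the p-value $c$, so that it is a target win. The
construction with $n$ hypotheses consists of the first $n$ terms of this
sequence. In \cite{rk} the congruence is written as $k\equiv-ja^{-1}$, which is
the same condition because $b\equiv-a \pmod{a+b}$. Since $b$ is invertible modulo
$a+b$ and $2a<a+b$, any $a+b$ consecutive positions contain exactly $2a+1$ true
nulls.

\begin{example}
For $c=1/2$ and $\alpha=0.05$ we have $a=1$ and $b=20$. The construction repeats
a block of 18 false nulls followed by 3 true nulls, and the next theorem covers
every $t\le0.95$.
\end{example}

\begin{theorem}
\label{theorem2}
Under Assumptions 1 and 2, let $t=1-u/b$ for a real number $u\ge a$. Then on the
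above construction $\lim_{n\to\infty}\FDR_n>\alpha$. In particular, $SSS_t+$
has $\FDR_n>\alpha$ for all sufficiently large $n$.
\end{theorem}

This contains \cite[Theorem 2]{rk}, which takes $u$ to be an integer and asserts
the failure for some $n$. We also recover the optimality of the +1 that is
deduced from it there.

\begin{corollary}
\label{cor2}
Under Assumptions 1 and 2 with $a=1$, each $t<1$ either gives $K_t=K_1$ on all
data, or fails to control the FDR on the above construction.
\end{corollary}

\begin{proof}[Proof of Corollary]
The inequality in \eqref{K} reads $bt\le a(T_k\vee1)-bD_k$. Its right side is an
integer, so $K_t=K_1$ if $b-1<bt\le b$. Otherwise $t\le1-1/b$, and
Theorem~\ref{theorem2} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem2}]
Consider the walk
\[
S_k=bD_k-aT_k=(a+b)D_k-ak,
\]
which rises by $b$ at a decoy win and falls by $a$ at a target win. By \eqref{G},
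\[
J=\sup\{k\ge0:S_k\le a+u\}.
\]
Also, $D_k/(T_k+1)-a/b$ has the same sign as $S_k-a$, and
$\frac{c}{1-c}\cdot\frac ab=\alpha$. By Corollary~\ref{cor1}, it is therefore
enough to prove the following three statements.

\medskip\noindent
\emph{(i) $J<\infty$ almost surely.}
The true nulls have density $(2a+1)/(a+b)$, so by the strong law of large
numbers, $S_k/k\to(2a+1)(1-c)-a\ge1/2$ almost surely.

\medskip\noindent
\emph{(ii) $S_J\ge a$ whenever $J<\infty$.}
Since $S_J\le a+u<S_{J+1}$, the hypothesis $H_{J+1}$ is a decoy win, and so
$J+1\in L$. As $S_k\equiv bk \pmod{a+b}$, \eqref{L} says that $S_{J+1}$ is
congruent to one of $0,1,\dots,2a$. But $S_{J+1}>a+u\ge2a$, so
$S_{J+1}\ge a+b$, that is, $S_J\ge a$.

\medskip\noindent
\emph{(iii) $S_J>a$ with positive probability.}
By (i) there is an $N$ with $P(J\le N)>0$. Let $A$ be the event that all true
nulls among $H_1,\dots,H_N$ are decoy wins, so $P(A)>0$. By independence,
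conditioning on $A$ amounts to overwriting those outcomes with decoy wins. This
can only raise the walk, and hence can only lower $J$. Thus
\[
P(J\le N\mid A)\ge P(J\le N)>0.
\]
On $A\cap\{J\le N\}$, every true null among $H_1,\dots,H_{J+1}$ is a decoy win
(for $H_{J+1}$ see (ii)). Suppose that $S_J=a$ at some outcome in this event.
Then $bD_J=a(T_J+1)$, so by coprimality $D_J=ma$ and $T_J+1=mb$ for an integer
$m\ge1$. The first $J+1=m(a+b)$ hypotheses then include $m(2a+1)$ true nulls but
only $ma+1<m(2a+1)$ decoy wins, a contradiction. By (ii), $S_J>a$ on
$A\cap\{J\le N\}$.
\end{proof}

\section{Discussion}

Most of the saving comes from Theorem~\ref{theorem1}. Its formula does not
involve the number of false discoveries, so no exchangeability or martingale
argument is needed to average that number, and an empty discovery list needs no
separate treatment. The formula also makes strictness easy. The argument of
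\cite{rk} gains only on outcomes that have a false discovery, so its event must
combine early true null target wins with enough later decoy wins. Here we may
simply make all the early true nulls decoy wins, and monotonicity does the rest.

The proof also shows where the hypotheses enter. The condition $c\le1/2$ is used
only in (i), where any positive drift will do, so Theorem~\ref{theorem2} holds
with the same proof for all $c<(a+1)/(2a+1)$. The condition $u\ge a$ is what
forces $S_{J+1}$ above $2a$ in (ii). Like \cite{rk}, we do not settle the range
$1-a/b<t\le1-1/b$, which is nonempty when $a>1$, and we give no explicit bound on
the $n$ at which control first fails.

\end{document}
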